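\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\Ept}{{\mathbb E}}

\title{\LARGE \bf Federated Learning with Server Learning: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning with Server Learning (FSL), each round of federated averaging is followed by stochastic gradient steps on data held by the server. Mai, La and Zhang proved a descent inequality and a convergence bound for FSL with nonconvex losses, heterogeneous data and partial participation. We prove both results in about a page. The proof compares a whole round with a round in which all gradients are frozen at the starting point, and controls the difference by one linear inequality in one unknown. It needs no recursion over local steps and no separate drift lemmas for the clients and the server. It recovers the original bounds with their constants, and gives smaller constants on a larger range of step sizes.
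\end{abstract}

\section{Introduction}

Federated Learning (FL) fits a common model to data that remain with a number of clients. In Federated Averaging (FedAvg) \cite{McMahan}, a sample of the clients runs stochastic gradient descent (SGD) from the current model, and a server averages the results. Mai, La and Zhang \cite{MLZ} study a variant, called FSL, in which the server then continues SGD on a dataset of its own; see also \cite{MLZj}. Their main theorem \cite[Theorem~1]{MLZ} bounds the expected progress of one round, and their convergence bound \cite[Theorem~2]{MLZ} is its sum over the rounds. This paper gives a simpler proof of these theorems. Numbering and comparisons refer to the arXiv text \cite{MLZ}.

\underline{\bf Background:} The difficulty in analyzing such methods is \emph{drift}: gradients are evaluated at points that move away from the model at which the round began. Two ways of handling it are relevant here.

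$\bullet$ Unrolling a recursion: The squared drift after each local step is bounded in terms of that after the previous step, and the resulting geometric series is summed. This is the method of Karimireddy et al.\ \cite{SCAFFOLD}, which \cite{MLZ} follows.

$\bullet$ Absorbing the drift: The sum of the squared drifts is bounded by a fraction of itself plus known terms, and the inequality is rearranged. This has been done for local SGD \cite{FedNova,LiLyu} and for random reshuffling \cite{RR}.

Training at the server has also been analyzed under other hypotheses. Yang et al.\ \cite{Yang} treat identically distributed data with full participation. Bian et al.\ \cite{Bian} allow heterogeneous, sampled clients, but require the server's gradient to be unbiased for the global loss. Augenstein et al.\ \cite{Mixed} study algorithms that train at the server and the clients in parallel or exchange gradients between them. We know of no shorter argument for the theorems of \cite{MLZ} than the one given there.

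\underline{\bf Motivation:} FSL has two drifts, and they are coupled because the server starts from the clients' output. The proof in \cite{MLZ} expands the first-order and second-order terms of the smoothness inequality separately in terms of these drifts. One lemma bounds the client drift by a recursion. A second lemma repeats the recursion for the server, moves its base point back to the start of the round, and estimates the aggregation step. The first lemma is then substituted into the second. Replacing each recursion by absorption would still leave the two lemmas and the work of linking them. Our aim is to remove this structure.

\underline{\bf Contributions:} We treat the client steps, the aggregation and the server steps together, as a perturbation of one minibatch gradient step.

$\bullet$ We measure drift by a single number $R$, a weighted sum of the largest root-mean-square displacements of the clients and of the server. The weights make $R$ a bound on every remainder in the round. The triangle inequality then gives $R\le c+R/2$ with an explicit $c$, and this is the entire drift analysis.

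$\bullet$ The same $R$ controls both terms of the smoothness inequality. The theorems of \cite{MLZ} follow, with slightly better constants and a weaker step size condition.

The tools are not new. Reading a cycle of incremental steps as a gradient step with an error is classical \cite{BT}. Absorption is used in \cite{FedNova,LiLyu,RR}, and in a maximum norm it is the usual estimate in Picard's method for differential equations. A comparison sequence with frozen gradients, frozen there at a minimizer, appears in \cite{RR}. The identity \eqref{eq_identity} and the final summation over rounds are as in \cite{MLZ}. What we add is the choice of $R$, which lets one estimate cover both phases of a round.

We describe the setting in \S~\ref{sec_prob}, state the theorems in \S~\ref{sec_conv}, and conclude in \S~\ref{sec_concl}. Appendix~\ref{app_proofs} contains the complete proofs, and Appendix~\ref{app_smooth} explains how the smoothness assumption must be read.

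\textbf{Notation}: We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Expectation given the history before round $t$ is $\Ept_t$. For a random vector $X$, put $\|X\|_t=(\Ept_t\|X\|^2)^{1/2}$. This is an $L^2$ norm, so it obeys the triangle inequality.

\section{Problem Formulation and Algorithm}\label{sec_prob}

This section recalls the objective and the algorithm of \cite{MLZ}.

\subsection{Problem Formulation}

Client $i\in[N]$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$, and the server has a differentiable loss $f_0$. For a weight $\gamma\ge0$, let
\[
F=\frac1N\sum_{i\in[N]}f_i,\qquad \tilde F=\frac{F+\gamma f_0}{1+\gamma}.
\]
The goal is an approximate stationary point of $\tilde F$. As in the proofs of \cite{MLZ}, the clients have equal weights and are sampled uniformly without replacement.

\subsection{FSL Algorithm}

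Fix an initial model $x_0$, a sample size $S\in[N]$, numbers of local steps $K,K_0\ge1$, and step sizes $\eta_l,\eta_g,\eta_0>0$. Round $t$ draws distinct clients $i_1,\dots,i_S$ one after another, uniformly at random, and computes
\begin{align}
y_{j,0}&=x_t, & y_{j,k+1}&=y_{j,k}-\eta_l\big(\nabla f_{i_j}(y_{j,k})+\zeta_{j,k}\big), && j\in[S],\ 0\le k<K, \label{eq_client}\\
w_0&=x_t+\frac{\eta_g}{S}\sum_{j\in[S]}(y_{j,K}-x_t), & w_{k+1}&=w_k-\gamma\eta_0\big(\nabla f_0(w_k)+\zeta_{0,k}\big), && 0\le k<K_0. \label{eq_server}
\end{align}
The new model is $x_{t+1}=w_{K_0}$. The vectors $\zeta_{j,k}$ and $\zeta_{0,k}$ are the noises in the stochastic gradients. We omit the index $t$ on quantities internal to a round.

\section{Convergence Results}\label{sec_conv}

Subsection~\ref{subsec_idea} explains the idea of the proof, and subsection~\ref{subsec_analysis} gives the formal statements.

\subsection{A Round as a Perturbed Minibatch Step}\label{subsec_idea}

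Let $\eta=K\eta_l\eta_g=K_0\eta_0$. Imagine that every gradient in \eqref{eq_client}--\eqref{eq_server} were evaluated at $x_t$, with the same clients and the same noises. The order of the updates would no longer matter. The round would be a single step $x_t-\eta q$, where $q$ is an unbiased estimate of $(1+\gamma)\nabla\tilde F(x_t)$.

If the gradients are $L$-Lipschitz, each true gradient differs from its frozen value by at most $L$ times the current displacement. These errors in turn cause further displacement, in proportion to the total step size, which is $\eta/\eta_g$ for a client and $\eta$ for the round as a whole. With the server's displacement weighted by $\gamma$, this feedback has gain at most $\eta L(1/\eta_g+\gamma)$. A gain of at most $1/2$ can no more than double the drift of the frozen round.

\subsection{Convergence Analysis}\label{subsec_analysis}

We work under the four assumptions of \cite{MLZ}.

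\begin{assumption}\label{as_smooth}
Each of $\nabla f_0,\dots,\nabla f_N$ is $L$-Lipschitz.
\end{assumption}

This is the sense in which $L$-smoothness is used in the proofs of \cite{MLZ}; see Appendix~\ref{app_smooth}. The next two assumptions measure how far the losses are from one another. As in \cite{MLZ}, they are needed only at the points $x_t$.

\begin{assumption}\label{as_clients}
At every $x$, the clients satisfy $\frac1N\sum_{i\in[N]}\|\nabla f_i(x)-\nabla F(x)\|^2\le G^2$.
\end{assumption}

\begin{assumption}\label{as_server}
At every $x$, the server satisfies $\|\nabla f_0(x)-\nabla F(x)\|^2\le\bar\xi^2$.
\end{assumption}

The last assumption is the usual model of unbiased stochastic gradients. Queries made in parallel may be listed in any fixed order.

\begin{assumption}\label{as_noise}
Given the earlier rounds, the sampled clients and the earlier queries, each noise has mean zero. Its conditional second moment is at most $\sigma^2$ for a client and at most $\sigma_0^2$ for the server.
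\end{assumption}

Let $\rho_s=\frac{N-S}{N-1}$, with $\rho_s=0$ if $N=1$. The constants of \cite{MLZ} are
\begin{align*}
\Psi&=\frac{\gamma^2\sigma_0^2}{K_0}+\frac{\sigma^2}{KS}+\frac{\rho_sG^2}{S}, &
\Phi&=\gamma^2\Psi+\frac{2\gamma^2}{S}\Big(\frac{\sigma^2}{K}+\rho_sG^2\Big)+\frac1{\eta_g^{2}}\Big(2G^2+\frac{\sigma^2}{K}\Big),\\
\kappa&=\max\{4\gamma^3,\,2\eta_g^{-2}+3\gamma^2\}, &
h&=\gamma+\frac12-\eta L\,\frac{1+\gamma}{2}\big(3\gamma+3+16\kappa\eta L\big).
\end{align*}
The main theorem concerns one round.

\begin{theorem}[{\cite[Theorem 1]{MLZ}}]\label{thm_round}
Under Assumptions~\ref{as_smooth}--\ref{as_noise}, take step sizes with
\begin{equation}\label{eq_step}
\eta:=K\eta_l\eta_g=K_0\eta_0\le\frac1{4L}\min\{\eta_g,\,1/\gamma,\,8/9\}.
\end{equation}
Then every round $t\ge0$ satisfies
\begin{equation}\label{eq_round}
\Ept_t\tilde F(x_{t+1})\le\tilde F(x_t)-\eta h\|\nabla\tilde F(x_t)\|^2+5\eta^2L\Psi+8\eta^3L^2\Big(\frac{\gamma\kappa}{1+\gamma}\bar\xi^2+\Phi\Big).
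\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app_round}.
\end{IEEEproof}

The proof yields a little more. First, it uses the inequality in \eqref{eq_step} only through its consequences
\begin{equation}\label{eq_weak}
\eta L\,(1/\eta_g+\gamma)\le\tfrac12\qquad\text{and}\qquad \eta L\le\tfrac12 .
\end{equation}
Second, it establishes \eqref{eq_round} with $\eta^2L\Psi$ in place of $5\eta^2L\Psi$, and with $\kappa,\Phi,h$ replaced by
\begin{equation}\label{eq_better}
\begin{gathered}
\kappa'=\max\{2\gamma^3,\,\eta_g^{-2}+2\gamma^2\}\le\kappa,\qquad
\Phi'=\gamma^2\Psi+\eta_g^{-2}\big(G^2+\sigma^2/K\big)\le\Phi,\\
h'=\gamma+\tfrac12-\eta L(1+\gamma)^2-8\eta^2L^2\kappa'(1+\gamma)\ge h .
\end{gathered}
\end{equation}
Both improvements pass to the bound for $T$ rounds, which we state next.

\begin{theorem}[{\cite[Theorem 2]{MLZ}}]\label{thm_total}
In the setting of Theorem~\ref{thm_round}, put $\tilde D_0=\tilde F(x_0)-\inf\tilde F$ and $\mathcal E_T=\min_{0\le t<T}\Ept\|\nabla\tilde F(x_t)\|^2$. For every $T\ge1$,
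\[
h\,\mathcal E_T\le\frac{\tilde D_0}{T\eta}+5\eta L\Psi+8\eta^2L^2\Big(\frac{\gamma\kappa}{1+\gamma}\bar\xi^2+\Phi\Big).
\]
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app_total}.
\end{IEEEproof}

In particular, with the other parameters fixed, $\eta=\Theta(1/\sqrt T)$ gives $h\to\gamma+\frac12$ and hence the rate $\mathcal E_T=\mathcal O(1/\sqrt T)$ found in \cite{MLZ}.

\section{Conclusions}\label{sec_concl}

A round of FSL is an unbiased minibatch step plus a remainder. When displacements are measured in the root-mean-square norm and the server's displacement is weighted by $\gamma$, one linear inequality bounds this remainder. The convergence theorems of Mai, La and Zhang then follow from the usual one-step analysis of SGD.

\begin{thebibliography}{99}

\bibitem{Mixed}
S.~Augenstein, A.~Hard, L.~Ning, K.~Singhal, S.~Kale, K.~Partridge, and R.~Mathews.
Mixed federated learning: Joint decentralized and centralized learning. arXiv:2205.13655, 2022.

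\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis.
Gradient convergence in gradient methods with errors. \emph{SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem{Bian}
J.~Bian, L.~Wang, K.~Yang, C.~Shen, and J.~Xu.
Accelerating hybrid federated learning convergence under partial participation. arXiv:2304.05397, 2023.

\bibitem{SCAFFOLD}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.

\bibitem{LiLyu}
Y.~Li and X.~Lyu.
Convergence analysis of sequential federated learning on heterogeneous data. arXiv:2311.03154, 2023.

\bibitem{MLZ}
V.~S. Mai, R.~J. La, and T.~Zhang.
Federated learning with server learning: Enhancing performance for non-IID data. arXiv:2210.02614, 2022.

\bibitem{MLZj}
V.~S. Mai, R.~J. La, and T.~Zhang.
A study of enhancing federated learning on non-IID data with server learning. \emph{IEEE Transactions on Artificial Intelligence}, 2024. doi:10.1109/TAI.2024.3430250.

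\bibitem{McMahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, pages 1273--1282, 2017.

\bibitem{RR}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik.
Random reshuffling: Simple analysis with vast improvements. In \emph{NeurIPS}, 2020. arXiv:2006.05988.

\bibitem{FedNova}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor.
Tackling the objective inconsistency problem in heterogeneous federated optimization. In \emph{NeurIPS}, 2020. arXiv:2007.07481.

\bibitem{Yang}
K.~Yang, S.~Chen, and C.~Shen.
On the convergence of hybrid server-clients collaborative training. \emph{IEEE Journal on Selected Areas in Communications}, 2023.

\end{thebibliography}

\appendices

\section{Proofs}\label{app_proofs}

We need the textbook variance bound for sampling without replacement, and include its proof.

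\begin{lemma}\label{lem_sample}
If $z_1,\dots,z_N\in\mathbb R^d$ sum to zero and $\frac1N\sum_i\|z_i\|^2\le G^2$, then $\Ept\big\|\frac1S\sum_{j\in[S]}z_{i_j}\big\|^2\le\rho_sG^2/S$.
\end{lemma}
\begin{IEEEproof}
The case $N=1$ is trivial. Otherwise $\Ept[z_{i_l}\mid i_j]=-z_{i_j}/(N-1)$ for $l\ne j$, so expanding the square gives $\frac1S\big(1-\frac{S-1}{N-1}\big)\Ept\|z_{i_1}\|^2\le\rho_sG^2/S$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm_round}}\label{app_round}

Write $x=x_t$ and $u=\nabla\tilde F(x)$. All iterates are square integrable, because the gradients grow at most linearly and the noises are square integrable.

\emph{The frozen round.} For $0\le k\le K$ and $0\le k\le K_0$ respectively, define
\[
p_{j,k}=\frac1K\sum_{m<k}\big(\nabla f_{i_j}(x)+\zeta_{j,m}\big),\qquad
q_k=\frac1S\sum_{j\in[S]}p_{j,K}+\frac{\gamma}{K_0}\sum_{m<k}\big(\nabla f_0(x)+\zeta_{0,m}\big).
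\]
By Assumption~\ref{as_noise}, the noises are orthogonal in $L^2$ to one another and to every function of $(i_1,\dots,i_S)$, so variances add. Each $i_j$ is uniform on $[N]$. Assumption~\ref{as_clients} and Lemma~\ref{lem_sample}, applied to $z_i=\nabla f_i(x)-\nabla F(x)$, therefore give
\begin{equation}\label{eq_moments}
\Ept_tq_k=\nabla F(x)+\frac{\gamma k}{K_0}\nabla f_0(x),\qquad
\|q_k-\Ept_tq_k\|_t^2\le\frac{\rho_sG^2}{S}+\frac{\sigma^2}{KS}+\frac{\gamma^2\sigma_0^2}{K_0}=\Psi ,
\end{equation}
as well as $\|p_{j,k}\|_t\le A$ and $\|q_k\|_t\le B$, where
\[
A^2=\|\nabla F(x)\|^2+G^2+\sigma^2/K,\qquad
B^2=2\|\nabla F(x)\|^2+2\gamma^2\|\nabla f_0(x)\|^2+\Psi .
\]

\emph{The remainder.} Since $\eta=K\eta_l\eta_g=K_0\eta_0$, the updates \eqref{eq_client}--\eqref{eq_server} read
\begin{equation}\label{eq_split}
\begin{aligned}
y_{j,k}-x&=-\frac{\eta}{\eta_g}(p_{j,k}+r_{j,k}), &\quad r_{j,k}&=\frac1K\sum_{m<k}\big(\nabla f_{i_j}(y_{j,m})-\nabla f_{i_j}(x)\big),\\
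w_k-x&=-\eta\,(q_k+e_k), &\quad e_k&=\frac1S\sum_{j\in[S]}r_{j,K}+\frac{\gamma}{K_0}\sum_{m<k}\big(\nabla f_0(w_m)-\nabla f_0(x)\big).
\end{aligned}
\end{equation}
Put
\[
R=L\max_{j,k}\|y_{j,k}-x\|_t+\gamma L\max_k\|w_k-x\|_t<\infty .
\]
By Assumption~\ref{as_smooth} and the triangle inequality, $\|r_{j,k}\|_t$ is at most the first term of $R$, and then $\|e_k\|_t\le R$. Inserting \eqref{eq_split} into the definition of $R$ and using \eqref{eq_weak}, we get
\[
R\le\frac{\eta L}{\eta_g}(A+R)+\gamma\eta L(B+R)\le\eta L\Big(\frac A{\eta_g}+\gamma B\Big)+\frac R2 .
\]
Hence $R\le2\eta L(A/\eta_g+\gamma B)$. With $\kappa'$ and $\Phi'$ from \eqref{eq_better}, squaring gives
\begin{equation}\label{eq_R}
R^2\le8\eta^2L^2\big(\eta_g^{-2}A^2+\gamma^2B^2\big)
\le8\eta^2L^2\Big(\kappa'\big(\|\nabla F(x)\|^2+\gamma\|\nabla f_0(x)\|^2\big)+\Phi'\Big).
\end{equation}

\emph{The descent step.} We have $x_{t+1}=x-\eta(q+e)$ with $q=q_{K_0}$ and $e=e_{K_0}$. By \eqref{eq_moments}, $\Ept_tq=(1+\gamma)u$ and $\|q\|_t^2\le(1+\gamma)^2\|u\|^2+\Psi$. Since $\nabla\tilde F$ is $L$-Lipschitz, $\|e\|_t\le R$ and $\eta L\le\frac12$,
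\begin{align*}
\Ept_t\tilde F(x_{t+1})-\tilde F(x)
&\le-\eta\langle u,\Ept_t[q+e]\rangle+\tfrac12\eta^2L\|q+e\|_t^2\\
&\le-\eta(1+\gamma)\|u\|^2+\tfrac12\eta\big(\|u\|^2+R^2\big)+\eta^2L\big(\|q\|_t^2+R^2\big)\\
&\le-\eta\big(\gamma+\tfrac12-\eta L(1+\gamma)^2\big)\|u\|^2+\eta^2L\Psi+\eta R^2 .
\end{align*}
Now substitute \eqref{eq_R}, and use Assumption~\ref{as_server} in the identity
\begin{equation}\label{eq_identity}
\|\nabla F(x)\|^2+\gamma\|\nabla f_0(x)\|^2=(1+\gamma)\|u\|^2+\frac{\gamma}{1+\gamma}\|\nabla f_0(x)-\nabla F(x)\|^2 ,
\end{equation}
which is checked by expanding the right side. The result is
\[
\Ept_t\tilde F(x_{t+1})\le\tilde F(x)-\eta h'\|u\|^2+\eta^2L\Psi+8\eta^3L^2\Big(\frac{\gamma\kappa'}{1+\gamma}\bar\xi^2+\Phi'\Big).
\]
This implies \eqref{eq_round}, because $\kappa'\le\kappa$, $\Phi'\le\Phi$ and $h'\ge h$ term by term. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm_total}}\label{app_total}

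If $h\le0$, the claim holds because its right side is nonnegative. If $h>0$, take expectations in \eqref{eq_round}, use $\Ept\|\nabla\tilde F(x_t)\|^2\ge\mathcal E_T$, and add the inequalities for $0\le t<T$. The function values telescope to $\tilde F(x_0)-\Ept\tilde F(x_T)\le\tilde D_0$. Dividing by $T\eta$ gives the claim. \hfill$\blacksquare$

\section{The Smoothness Assumption}\label{app_smooth}

This appendix is not needed for the proofs. The notation paragraph of \cite{MLZ} defines $L$-smoothness by the one-sided bound $f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2$, whereas Section~III-A and Lemma~3 of that paper use Lipschitz gradients. The Lipschitz reading is the right one, since Theorem~\ref{thm_round} fails under the one-sided bound alone.

To see this, take $d=N=S=K=K_0=1$, $L=\gamma=\eta_g=1$, $\eta=10^{-3}$ and exact gradients. Let $\varphi$ be a convex $C^1$ function that vanishes on $(-\infty,\eta-\eta^2]$ and has slope $1$ on $[\eta,\infty)$. Put
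\[
F(x)=\tfrac12x^2-x,\qquad f_0(x)=\tfrac12x^2+x-\varphi(x).
\]
Both functions satisfy the one-sided bound, and we may take $G=0$ and $\bar\xi=2$, so that $\Psi=\Phi=0$ and $\kappa=5$. From $x_0=0$, where $\tilde F$ and its derivative vanish, the round gives $w_0=\eta$ and $x_1=\eta-\eta^2$. The left side of \eqref{eq_round} is then $\frac12(\eta-\eta^2)^2>4\cdot10^{-7}$, while the right side is $80\eta^3=8\cdot10^{-8}$.

\end{document}
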